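\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\revise}{\mathbin{\dot{+}}}
\newcommand{\At}{{\cal P}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\Dmin}{\Delta^{\min}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\DP}{\Delta^P_2}
\newcommand{\TP}{\Theta^P_2}
\newcommand{\ZPPNP}{\mathrm{ZPP}^{\mathrm{NP}}}

\title{The Price of the Supplementary Postulates\\
in Consistency-Based Belief Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of Delgrande and Schaub's choice revision, for which
they gave a $\mathrm{P^{NP}}$ upper bound.
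We show that, for a suitable selection function, inference needs only
logarithmically many NP queries, given polynomial advice or a standard
derandomisation hypothesis.
Inference is hard for $\mathrm{P^{NP[\log]}}$ whatever the selection function.

Our main result is that the supplementary AGM postulates restore the full cost.
If a selection function decides efficiently between two given extensions, and
its choice revision satisfies either supplementary postulate, then inference is
$\mathrm{P^{NP}}$-hard under nonuniform reductions.
Randomised reductions suffice when that decision takes polynomial time.
The result follows from a trade-off.
An efficiently comparing operator that satisfies both postulates, and retains at
most $2^{N-n-3}$ extensions of any knowledge base on $N$ atoms, can simulate $n$
adaptive NP queries in one inference problem of polynomial size.
This is tight up to $\log_2N+O(1)$ queries.
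Lastly, inference after iterated skeptical revision is PSPACE-complete, while
for lexicographic choice revision it remains in $\mathrm{P^{NP}}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We examine what it costs to choose an extension in the consistency-based
approach to belief change of Delgrande and Schaub \cite{DS00}.
Informally, an extension of a knowledge base $K$ by a sentence $\alpha$ is
obtained by reversing a minimal set of atoms in $K$, so that the result agrees
with $\alpha$.
Skeptical revision believes what is common to all extensions;
choice revision adopts the one named by a selection function.
The case made for choice revision in \cite{DS00} has three parts.
It satisfies the basic AGM postulates, with one proviso, and is stated to
satisfy the supplementary postulate $(K\revise7)$ (Theorem~1 there).
Its result is a formula of linear size.
And inference from it is in $\DP=\mathrm{P^{NP}}$ (Theorem~8 there), whereas
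skeptical inference is $\Pi^P_2$-complete.

The selection function is left to the designer, so one may ask how cheap choice
revision can be made.
We give matching upper and lower bounds, up to the use of advice, and the answer
turns on $(K\revise7)$.
If only the basic postulates are wanted, the bound $\DP$ improves to
$\TP=\mathrm{P^{NP[\log]}}$ with polynomial advice, and every selection function
is $\TP$-hard.
If $(K\revise7)$ is wanted, then $(K\revise8)$ comes with it, and \emph{every}
selection function that can efficiently compare two extensions is $\DP$-hard
under nonuniform reductions.
These statements make up Theorem~\ref{thm:main}.

The second lower bound is the main contribution.
Krentel \cite{Krentel88} showed that finding the lexicographically least model
of a formula is as hard as $\DP$.
We show that nothing depends on the order being lexicographic.
Inside any efficiently comparable order, approximate counting lets us define a
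copy of the lexicographic one.
The argument tolerates very large ties, and so applies to operators lying between
choice and skeptical revision.
Roughly, each halving of the number of retained extensions costs one further
oracle call (Theorems~\ref{thm:tradeoff} and~\ref{thm:tight}).

After reviewing earlier work and fixing notation, we determine which selection
functions satisfy the supplementary postulates.
We then treat the complexity of choice revision, and of iterated revision.
The general trade-off, from which the main lower bound follows, is proved last.

\section{Background}
\label{sec:background}

We use the AGM postulates \cite{AGM85} in their form for finite knowledge bases
\cite{KM91}.
The \emph{basic} postulates require that $K\revise\alpha$ entail $\alpha$, that
it be equivalent to $K\wedge\alpha$ when this is satisfiable, that it be
satisfiable when $\alpha$ is, and that it respect logical equivalence.
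As in \cite{DS00}, satisfiability is required only when $K$ is satisfiable too.
The \emph{supplementary} postulates are the following.
\begin{description}
\item[$(K\revise7)$]
$(K\revise\alpha)\wedge\beta\vdash K\revise(\alpha\wedge\beta)$.
\item[$(K\revise8)$]
If $(K\revise\alpha)\wedge\beta$ is satisfiable, then
$K\revise(\alpha\wedge\beta)\vdash(K\revise\alpha)\wedge\beta$.
\end{description}

The consistency-based approach was developed further in \cite{DS03}.
For satisfiable $K$, its skeptical operator is that of Satoh \cite{Satoh88},
whose inference problem is $\Pi^P_2$-complete \cite{EG92}.
Delgrande, Schaub, Tompits and Woltran \cite{DSTW04} give exact bounds, at the
second level of the polynomial hierarchy, for membership in some extension and
in all extensions.
Those problems quantify over the extensions, and so do not concern the operator
obtained from a fixed selection function.

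Many individual operators have been classified.
Dalal's operator \cite{Dalal88} is $\TP$-complete \cite{EG92}, and revision of
linearly prioritised bases is $\DP$-complete; see Nebel's survey \cite{Nebel96}.
Parametrised difference operators, which refine Dalal's, are analysed in
\cite{PWA24}.
Iterated revision is studied by Liberatore \cite{Liberatore97}, and by Schwind
et al.\ \cite{SKLM20}, who classify a whole family of operators acting on
stratified bases.
With prioritised bases or sequences of revisions, an ordering is supplied by the
input.
The same holds for the Linear Ordering Principle of Korten and Pitassi
\cite{KP24}, which asks for the minimum of an order given by a circuit.
Hirsch and Volkovich \cite{HV25} obtain an upper bound for that problem by
approximating ranks.

Our lower bound differs in that the order is fixed by the operator, and the
reduction must work with whatever order it is handed.
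We know of no earlier $\DP$-hardness result of this kind.
Its tools are Krentel's encoding of oracle answers and the set size protocol of
Goldwasser and Sipser \cite{GS86}.
Our upper bound uses the isolation lemma \cite{MVV87}.
It is known that randomness and parallel NP queries suffice to find witnesses
\cite{BCGL92} and maximal solutions \cite{CT95}.
What we add is a single selection function, independent of syntax, that is
computed in this way on all inputs.

\section{Formal Preliminaries}
\label{sec:definitions}

The alphabet is $\At=\{p_1,p_2,\dots\}$, and $\At_N=\{p_1,\dots,p_N\}$.
A knowledge base is a propositional formula.
Indices of atoms are written in unary, so an input of length $m$ mentions only
atoms of $\At_m$.
Interpretations are finite sets of atoms, and subsets of $\At_N$ are identified
with vectors in $\{0,1\}^N$.
We write $\sd$ for symmetric difference, and we put
\[
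K_N=\neg p_1\wedge\dots\wedge\neg p_N .
\]

For satisfiable $K$ and $\alpha$, let
\[
\Diff(K,\alpha)=\{M\sd M'\mid M\models\alpha,\ M'\models K\},
\qquad
\Dmin(K,\alpha)=\min\nolimits_\subseteq\Diff(K,\alpha).
\]
Members of $\Dmin(K,\alpha)$ contain only atoms common to $K$ and $\alpha$, so
this family is a finite nonempty antichain.
Let $K^D$ result from $K$ by negating every occurrence of an atom of $D$.
Thus $M\models K^D$ iff $M\sd D\models K$.

In \cite{DS00}, the atoms of $K$ are primed, $\alpha$ is added together with a
maximal consistent set of equivalences $p\equiv p'$, and the unprimed
consequences form an \emph{extension}.
Omitting just the equivalences for atoms in $D$ permits just those pairs of
models that differ within $D$.
The omitted sets are therefore the members of $\Dmin(K,\alpha)$, and for these
the difference must equal $D$.
So, as shown in \cite{DS00}, the extensions are the deductive closures of the
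formulas
\[
\alpha\wedge K^D,\qquad D\in\Dmin(K,\alpha).
\]
We index each extension by its set $D$.

The class $\TP$ is defined by logarithmically many adaptive NP queries or,
equivalently, by one round of polynomially many parallel queries \cite{BH91}.
The suffix $/\poly$ allows polynomially long advice that depends only on the
input length.
The inclusion $\DP\subseteq\TP/\poly$ is not known to hold.
All reductions are polynomial-time many-one reductions.
A \emph{nonuniform} reduction may use advice, and a \emph{randomised} one may err
with exponentially small probability.
At one point we use the following derandomisation hypothesis.
\begin{description}
\item[(H)]
For some $\delta>0$, some language in $\mathrm{DTIME}(2^{O(n)})$ requires
SAT-oracle circuits of size $2^{\delta n}$ for all large $n$.
\end{description}
Klivans and van Melkebeek \cite{KvM02} derive from (H) a pseudorandom generator
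with this consequence:
in time polynomial in $m$ one can list strings of length $m$ such that every
SAT-oracle circuit of size $m$ that accepts at least half of its inputs accepts
a listed string.

\section{Revision and Selection}
\label{sec:revision}

It is convenient to let a selection function retain several extensions.

\begin{definition}[Revision by selection]
\label{def:revision}
A \emph{selection function} $s$ assigns to each finite nonempty antichain $\F$
of finite subsets of $\At$ a nonempty subfamily $s(\F)$.
It is a \emph{choice function} if $s(\F)$ always has one member.
For satisfiable $K$ and $\alpha$, let
\[
K\revise_s\alpha\;=\;\alpha\wedge\bigvee_{D\in s(\Dmin(K,\alpha))}K^D ,
\]
and otherwise let $K\revise_s\alpha=\bot$.
The problem $\Inf_s$ is to decide, given $K,\alpha,\beta$, whether
$K\revise_s\alpha\vdash\beta$.
\end{definition}

Choice functions give choice revision, and $s(\F)=\F$ gives skeptical revision,
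written $\revise$.
Retaining the sets of least cardinality gives Dalal's operator.
Retaining the set $D$ with least $\sum_{p_i\in D}2^i$ gives
\emph{lexicographic choice}.
Table~\ref{tab:examples} illustrates these.
Every $\revise_s$ satisfies the basic postulates, since $\Dmin(K,\alpha)$ depends
only on models and equals $\{\emptyset\}$ when $K\wedge\alpha$ is satisfiable.

\begin{table}[ht]
\[
\begin{array}{c|c|c|c}
\alpha & \text{skeptical} & \text{Dalal} & \text{lexicographic}\\ \hline
p_1\vee p_2\vee p_3 & \{p_1\},\{p_2\},\{p_3\} & \{p_1\},\{p_2\},\{p_3\} & \{p_1\}\\
p_1\vee p_2 & \{p_1\},\{p_2\} & \{p_1\},\{p_2\} & \{p_1\}\\
(p_1\wedge p_2)\vee p_3 & \{p_1,p_2\},\{p_3\} & \{p_3\} & \{p_1,p_2\}
\end{array}
\]
\caption{\label{tab:examples}The sets retained in revising $K_3$ by $\alpha$.}
\end{table}

\begin{definition}
\label{def:properties}
Let $s$ be a selection function.
\begin{enumerate}
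\item
$s$ is \emph{rational} if $\revise_s$ satisfies $(K\revise7)$ and $(K\revise8)$.
\item
$s$ is \emph{feasible} if circuits of size polynomial in $N$ compute
$s(\{D,E\})$ for $\subseteq$-incomparable $D,E\subseteq\At_N$.
It is \emph{uniformly feasible} if a polynomial-time algorithm does so.
\item
The \emph{width} $w_s(N)$ is the largest value of $|s(\F)|$ for an antichain
$\F$ of subsets of $\At_N$.
\end{enumerate}
\end{definition}

Feasibility asks only for a decision between two explicitly listed candidates.
The width is the largest number of disjuncts that Definition~\ref{def:revision}
produces for a knowledge base over $\At_N$.

\subsection{Properties of Selection Functions}

When one choice function is used for all revisions, $(K\revise7)$ is not
automatic, so Theorem~1 of \cite{DS00} needs a condition on that function.
For example, suppose $c$ picks $\{p_1\}$ in the first row of
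Table~\ref{tab:examples} and $\{p_2\}$ in the second.
Then $(K\revise7)$ fails for $\alpha=p_1\vee p_2\vee p_3$ and
$\beta=p_1\vee p_2$.
The exact condition follows by the classical arguments of Arrow \cite{Arrow59}
and of Katsuno and Mendelzon \cite{KM91}.
Call a total preorder $\preceq$ on the finite subsets of $\At$ \emph{monotone} if
$D\subsetneq E$ implies $D\prec E$.

\begin{theorem}
\label{thm:postulates}
A selection function $s$ is rational iff there is a monotone total preorder
$\preceq$ with $s(\F)=\min_\preceq\F$ for all antichains $\F$.
For a choice function, each of $(K\revise7)$ and $(K\revise8)$ implies the other.
\end{theorem}

\begin{proof}
Suppose $\preceq$ is given.
Both postulates are trivial if $K$ or $\alpha$ is unsatisfiable.
Otherwise monotonicity gives
\begin{equation}
\label{eq:min}
s(\Dmin(K,\alpha))=\min\nolimits_\preceq\Diff(K,\alpha).
\end{equation}
Let $d(M)$ be a $\preceq$-least member of $\{M\sd M'\mid M'\models K\}$.
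One exists, as this family has finitely many $\subseteq$-minimal members.
By (\ref{eq:min}), the models of $K\revise_s\alpha$ are the models $M$ of
$\alpha$ for which $d(M)$ is least.
If some of these satisfy $\beta$, then those are exactly the models of
$K\revise_s(\alpha\wedge\beta)$.
This gives both postulates.

For the converse, put $\hat s(\F)=s(\min_\subseteq\F)$ for any nonempty family
$\F$ of subsets of some $\At_N$.
Let $\alpha_\F$ be a formula over $\At_N$ whose models within $\At_N$ are the
members of $\F$.
Then $K_N\revise_s\alpha_\F$ is equivalent to $\alpha_{\hat s(\F)}$.
Let $\G\subseteq\F$ meet $\hat s(\F)$.
Applied to $\alpha_\F$ and $\alpha_\G$, the two postulates give the two
inclusions in
\begin{equation}
\label{eq:arrow}
\hat s(\G)=\hat s(\F)\cap\G .
\end{equation}
For a choice function both sides are singletons, so either postulate alone gives
(\ref{eq:arrow}).
It remains to obtain $\preceq$ from (\ref{eq:arrow}).

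Define $D\preceq E$ iff $D\in\hat s(\{D,E\})$.
This relation is total and monotone.
If $D\in\hat s(\F)$ and $E\in\F$, then (\ref{eq:arrow}) shows that $D\preceq E$,
and that $E\preceq D$ iff $E\in\hat s(\F)$.
Hence $\hat s(\F)$ consists of the members of $\F$ that are $\preceq$ all members.
For transitivity, let $C\preceq D\preceq E$ and $\F=\{C,D,E\}$.
If $E\in\hat s(\F)$ then $D\in\hat s(\F)$, and if $D\in\hat s(\F)$ then
$C\in\hat s(\F)$.
So $C\in\hat s(\F)$ in every case, and $C\preceq E$.
\end{proof}

Two consequences for rational $s$ are used below.
If $s$ is feasible, then $\preceq$ is computed on subsets of $\At_N$ by a
polynomial-size \emph{comparison circuit}, which can be built in polynomial time
in the uniform case.
Also, each class of $\preceq$-equivalent subsets of $\At_N$ has at most $w_s(N)$
members, since it is an antichain that $s$ retains in full.

\section{Implementability Considerations}
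\label{sec:implementation}

We can now state the result for choice revision.

\begin{theorem}[Complexity of choice revision]
\label{thm:main}
\mbox{}
\begin{enumerate}
\item
$\Inf_c$ is $\TP$-hard for every choice function $c$.
\item
There is a feasible choice function $c$ with $\Inf_c\in\TP/\poly$.
Under {\rm(H)} there is a uniformly feasible one for which $\Inf_c$ is
$\TP$-complete.
\item
Let $c$ be any feasible choice function such that $\revise_c$ satisfies
$(K\revise7)$ or $(K\revise8)$.
Then $\Inf_c$ is in $\DP/\poly$ and is $\DP$-hard under nonuniform reductions.
If $c$ is uniformly feasible, then $\Inf_c$ is in $\ZPPNP$ and is $\DP$-hard
under randomised reductions.
\item
Lexicographic choice is rational and uniformly feasible, and its inference
problem is $\DP$-complete.
\end{enumerate}
\end{theorem}

Parts 3 and 4 give the following at once.

\begin{corollary}
There is a feasible choice function that satisfies $(K\revise7)$ and has its
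inference problem in $\TP/\poly$ if and only if $\DP\subseteq\TP/\poly$.
\end{corollary}

Parts 1 and 2 are proved here, and Parts 3 and 4 in Section~\ref{sec:general}.
Part~4 is essentially Krentel's theorem, and is included for comparison.

\paragraph{A lower bound for every choice:}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1]
An instance of a problem in $\TP$ can be turned into formulas
$\psi_1,\dots,\psi_N$ and a circuit $B$ that computes the answer from their
satisfiability bits.
Take the alphabets of the $\psi_i$ disjoint from one another and from $\At_N$,
and let $\alpha=\bigwedge_i(p_i\vee\psi_i)$.
The only member of $\Dmin(K_N,\alpha)$ is
$\{p_i\mid\psi_i\text{ is unsatisfiable}\}$.
So $K_N\revise_c\alpha$ is satisfiable, and in all its models $\neg p_i$ is the
satisfiability bit of $\psi_i$.
Using fresh atoms for gates, let $\beta$ say that the gate definitions of
$B(\neg p_1,\dots,\neg p_N)$ imply its output.
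Then $K_N\revise_c\alpha\vdash\beta$ iff the instance is positive.
\end{proof}

\paragraph{Choosing with one round of queries:}

Informally, we fix a sequence of weightings of the atoms, and use the first one
under which the lightest extension is unique.

\begin{proof}[Proof of Theorem~\ref{thm:main}.2]
Let $r_i$ be the least power of two that is at least $2i(i+1)$.
A \emph{weighting} $v$ assigns each $p_i$ a value in $\{1,\dots,r_i\}$, and
$v(D)=\sum_{p\in D}v(p)$.
It \emph{isolates} a finite family if that family has a unique lightest member.

Choose the values independently and uniformly, and argue as in \cite{MVV87}.
If $v$ does not isolate $\F$, then some $p_i$ belongs to one lightest member and
not to another.
Once the other weights are fixed, at most one value of $v(p_i)$ allows this.
So $v$ fails with probability at most $\sum_i1/r_i\le1/2$.

Now choose $v_1,v_2,\dots$ independently.
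Call a pair $(K,\alpha)$ of satisfiable formulas, encoded in $m$ bits, \emph{bad}
if none of $v_1,\dots,v_{2m+1}$ isolates $\Dmin(K,\alpha)$.
A bad pair exists with probability at most $\sum_{m\ge1}2^m2^{-2m-1}=1/2$.
Fix a sequence with no bad pair.
Let $c(\F)$ consist of the lightest member of $\F$ under the first $v_j$ that
isolates $\F$.
Every antichain $\F$ is $\Dmin(K_N,\alpha_\F)$ for some $N$, so $c$ is defined
everywhere.
If $\F$ consists of two subsets of $\At_N$, this pair of formulas can be written
in length polynomial in $N$.
So only polynomially many weightings need be tried, and $c$ is feasible.

For an input $(K,\alpha,\beta)$ of length $m$, the advice is
$v_1,\dots,v_{2m+1}$ restricted to $\At_m$.
For all $j\le2m+1$ and $0\le t\le\sum_{i\le m}r_i$, ask whether there are
$M,M'\subseteq\At_m$ with
\[
M\models\alpha,\qquad M'\models K,\qquad v_j(M\sd M')\le t .
\]
In the same round, ask each question again with one further condition:
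(a)~$p_i\in M\sd M'$, or (b)~$p_i\notin M\sd M'$, for each $i\le m$;
or (c)~$M\models\neg\beta$.

If all answers are negative, then $K$ or $\alpha$ is unsatisfiable and we accept.
Otherwise the answers reveal the least weight $t_j$ under each $v_j$.
Weights are positive, so the differences of weight $t_j$ are precisely the
lightest members of $\Dmin(K,\alpha)$.
Hence $v_j$ isolates this family iff there is no $i$ for which both (a) and (b)
are answered positively at $t_j$.
For the first such $j$, we have $K\revise_c\alpha\vdash\beta$ iff (c) is answered
negatively at $t_j$.
Thus $\Inf_c\in\TP/\poly$.

Finally, assume (H).
For a fixed pair of length at most $m$, the test for isolation just described is
a polynomial-size SAT-oracle circuit in the bits of $v(p_1),\dots,v(p_m)$.
It accepts at least half of its inputs.
So in time polynomial in $m$ we can compute a list $L_m$ of weightings of $\At_m$
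that contains an isolating one for every such pair.
Extend these weightings by the value $1$ outside $\At_m$, and use the
concatenation $L_1,L_2,\dots$ as the sequence defining $c$.
Inputs of length $m$ need only $L_1,\dots,L_m$, so no advice is required.
Completeness follows from Part~1.
\end{proof}

The answers of type (a) also identify the chosen set $D$.
So the same round of queries yields the linear-size revised base
$\alpha\wedge K^D$.

We do not know how to dispense with both the advice and (H).
If $\Inf_c\in\TP$ for some choice function $c$, then for satisfiable $\varphi$
over $\At_N$ the questions $K_N\revise_c\varphi\vdash p_i$ produce a model of
$\varphi$ deterministically, with one round of NP queries.
To our knowledge it is open whether this can be done.

\paragraph{Iterated revision:}

The advantage of choice over skeptical revision grows when revisions are
repeated.
The first part of the next theorem parallels the results of Cadoli, Eiter and
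Gottlob \cite{CEG05} on nested circumscription.

\begin{theorem}
\label{thm:iterated}
Consider deciding whether $\beta$ follows after $K$ is revised successively by
$\alpha_1,\dots,\alpha_k$.
\begin{enumerate}
\item
For skeptical revision the problem is $\Pi^P_{k+1}$-complete for each fixed
$k\ge1$, and PSPACE-complete when $k$ is part of the input.
Hardness holds even if each $\alpha_i$ is a conjunction of negative literals and
$\beta$ is an atom.
\item
For lexicographic choice it is $\DP$-complete, even when $k$ is part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B_i$ be the knowledge base after $i$ revisions.

(1) Restrict interpretations to the atoms of the input.
We have $M\models B_i$ iff $M\models\alpha_i$ and there is $M'\models B_{i-1}$
such that no $L\models\alpha_i$ and $L'\models B_{i-1}$ satisfy
$L\sd L'\subsetneq M\sd M'$.
By induction, model checking for $B_i$ is in $\Sigma^P_{i+1}$, and the recursion
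can be evaluated in polynomial space.
This gives the upper bounds.

For hardness, take a closed formula
$\Phi=\forall X_{k+1}\,Q_kX_k\cdots Q_1X_1\,\psi$ with alternating quantifiers.
Let $Y_i=X_{i+1}\cup\dots\cup X_{k+1}$.
Let $\psi_0=\psi$ and $\psi_i=Q_iX_i\,\psi_{i-1}$, so that $\psi_i$ is a function
of $Y_i$.
Take a fresh atom $f$ and, for $1\le i\le k$, a set of fresh atoms
$A_i=\{f_i\}\cup\{y_i^+,y_i^-\mid y\in Y_i\}$.
The \emph{definitions of $A_i$} are $y_i^+\equiv y$ and $y_i^-\equiv\neg y$ for
$y\in Y_i$, together with $f_i\equiv\neg f$ if $Q_i=\exists$ and $f_i\equiv f$ if
$Q_i=\forall$.
Let $K$ be the conjunction of $f\equiv\psi$ and all these definitions, and let
$\alpha_i=\bigwedge_{p\in A_i}\neg p$.

We claim that every assignment to $Y_i$ occurs in a model of $B_i$, and that all
models of $B_i$ satisfy $f\equiv\psi_i$ and the definitions of $A_j$ for $j>i$.
This is clear for $i=0$.
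For $i\ge1$, the models of $B_i$ are the sets $M\setminus A_i$, where
$M\models B_{i-1}$ and $M\cap A_i$ is $\subseteq$-minimal among models of
$B_{i-1}$.
Models that differ on $Y_i$ have incomparable intersections with $A_i$.
Among those with a given assignment to $Y_i$, the survivors are the ones with the
least value of $f_i$.
These have the greatest available value of $f$ if $Q_i=\exists$, and the least if
$Q_i=\forall$.
By induction all assignments to $X_i$ are available, so this value is $\psi_i$.
Atoms outside $A_i$ are unchanged, and the claim follows.
Hence $B_k\vdash f$ iff $\Phi$ is true.

(2) Binary search with an NP oracle finds the chosen set $D$ at each step.
Since $B_i=\alpha_i\wedge B_{i-1}^D$, all the bases have polynomial size.
Hardness holds for $k=1$ by Theorem~\ref{thm:main}.4.
\end{proof}

\section{The General Trade-Off}
\label{sec:general}

We return to selection functions of arbitrary width.

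\begin{theorem}[Trade-off]
\label{thm:tradeoff}
Let $s$ be rational and feasible, and let $T$ be a polynomial-time machine with a
SAT oracle.
There is a randomised polynomial-time algorithm with the following property.
Its input is a string $u$, positive integers $N,n,k$ in unary with
\[
w_s(N)\le2^{N-n-3},
\]
and the comparison circuit of $s$ for $\At_N$.
Its output is a formula $\alpha$ and an atom $o$.
Its random choices do not depend on $u$, and with probability at least $1-2^{-k}$
they are such that, for all $u$ on which $T$ makes at most $n$ queries,
\[
K_N\revise_s\alpha\vdash o
\quad\text{iff}\quad
T\text{ accepts }u .
\]
\end{theorem}

Informally, we read a string of oracle answers as instructions for a walk up the
preorder $\preceq$.
An answer ``yes'' must be supported by a witness, and leaves us where we are.
An answer ``no'' obliges us to pass more elements than all the later answers
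together will need.
The lowest endpoint is then reached only by the correct answers.
Although we know nothing of the structure of $\preceq$, hashing lets us certify
that many elements have been passed.

We begin with the two known tools, in the form required.

\begin{lemma}[after Krentel \cite{Krentel88}]
\label{lem:krentel}
From $u$ and $n$ (in unary) one can compute in polynomial time a formula
$\varphi(x,y,o)$, with $x=(x_n,\dots,x_1)$ read as a binary number, such that the
following holds if $T$ makes at most $n$ queries on $u$.
The formula is satisfiable, and in every model with least $x$, the atom $o$ is
true iff $T$ accepts $u$.
\end{lemma}

\begin{proof}
Run $T$ on $u$ with a clock, answering the $j$th query ``yes'' iff
$x_{n+1-j}=0$, and rejecting if more than $n$ queries are made.
Let $\varphi$ say that $y$ records this run and a model of each query answered
``yes'', and that $o$ is the verdict.
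The string of correct answers, padded with zeros, extends to a model.
A smaller string first departs from it by answering ``yes'' to an unsatisfiable
query, and so does not extend to a model.
\end{proof}

\begin{lemma}[after Goldwasser and Sipser \cite{GS86}]
\label{lem:gs}
Given $N,n,\kappa$ and an integer $1\le g\le2^N$, one can sample, in time
polynomial in $N+n+\kappa$, a circuit $\Gamma$ whose input is a tuple of vectors
in $\{0,1\}^N$, with the following property.
For each $S\subseteq\{0,1\}^N$, with probability at least $1-2^{-\kappa}$:
\begin{enumerate}
\item if $|S|\le g$, then $\Gamma$ accepts no tuple of members of $S$;
\item if $|S|\ge(1+1/n)g$, then $\Gamma$ accepts some tuple of members of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=7n$, so that $(1+1/n)^t\ge128$, and choose $r$ with $8g^t\le2^r<16g^t$.
Let $h:\{0,1\}^{Nt}\to\{0,1\}^r$ be a uniformly random affine map over
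$\mathrm{GF}(2)$.
Its values are uniform and pairwise independent.
So the number of its zeros in $S^t$ has mean $\mu=|S|^t2^{-r}$ and variance at
most $\mu$.
In the first case, a zero exists with probability at most $\mu\le1/8$.
In the second, $\mu\ge8$, and by Chebyshev's inequality there is no zero with
probability at most $1/8$.

Draw $2\kappa+1$ such maps independently.
The circuit $\Gamma$ reads one $t$-tuple for each map, and accepts if at least
$\kappa+1$ of the tuples are zeros of their maps.
It behaves wrongly on $S$ only if at least $\kappa+1$ of the maps do.
This has probability at most $2^{2\kappa+1}8^{-\kappa-1}<2^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $\preceq$ be the preorder of Theorem~\ref{thm:postulates}.
The letters $C,D,E$ range over subsets of $\At_N$.
Put
\[
b=2^{N-n-3},\qquad
\rho(D)=|\{C\mid C\preceq D\}|,\qquad
I(D,E)=\{C\mid D\prec C\preceq E\}.
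\]
Then $D\prec E$ iff $\rho(D)<\rho(E)$, and
$|I(D,E)|=\max\{0,\rho(E)-\rho(D)\}$.
Equivalence classes have at most $b$ members.
So the least value of $\rho$ is at most $b$, consecutive values differ by at most
$b$, and the greatest is $2^N$.

\medskip\noindent\emph{Step lengths.}
For $1\le i\le n$ define
\[
g_1=b,\qquad e_i=\lceil(1+1/n)g_i\rceil,\qquad g_{i+1}=g_i+e_i+b .
\]
Since $b\ge1$, we have $g_{i+1}\le(2+1/n)g_i+2b$, and hence
$g_{i+1}+2b\le(2+1/n)(g_i+2b)$.
As $(1+\frac1{2n})^n<2$, it follows that
\begin{equation}
\label{eq:room}
g_{n+1}\le3b\,(2+1/n)^n<6b\,2^n<2^N .
\end{equation}

For each $i\le n$, sample $\Gamma_i$ by Lemma~\ref{lem:gs} with $g=g_i$ and
$\kappa=k+2N+n$.
These are the only random choices.
Write $D\to_iE$ if $\Gamma_i$ accepts some tuple of members of $I(D,E)$.
There are $n4^N$ triples $(i,D,E)$.
So with probability at least $1-2^{-k}$ we have, for all of them,
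\begin{align}
D\to_iE\ &\Longrightarrow\ \rho(E)>\rho(D)+g_i, \label{eq:sound}\\
\rho(E)\ge\rho(D)+e_i\ &\Longrightarrow\ D\to_iE. \label{eq:complete}
\end{align}
Assume from now on that this is so.

\medskip\noindent\emph{Paths.}
A \emph{path for} $(x_j,\dots,x_1)$ is a sequence $D_j,\dots,D_0$ such that, for
$1\le i\le j$,
\[
D_{i-1}=D_i\ \text{ if }x_i=0,
\qquad
D_i\to_iD_{i-1}\ \text{ if }x_i=1 .
\]
By (\ref{eq:sound}), $\rho$ never decreases along a path.

\medskip\noindent\emph{Claim.}
Let $0\le j\le n$ and $\rho(D_j)+g_{j+1}-b\le2^N$.
Then every $(x_j,\dots,x_1)$ has a path that starts at $D_j$ and satisfies
$\rho(D_0)\le\rho(D_j)+g_{j+1}-b$.

\medskip
We use induction on $j$.
The case $j=0$ holds because $g_1=b$.
Let $j\ge1$.
If $x_j=0$, put $D_{j-1}=D_j$.
If $x_j=1$, note that $\rho(D_j)+e_j\le2^N$.
So there is $D_{j-1}$ with
\[
\rho(D_j)+e_j\;\le\;\rho(D_{j-1})\;\le\;\rho(D_j)+e_j+b ,
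\]
and $D_j\to_jD_{j-1}$ by (\ref{eq:complete}).
In both cases $\rho(D_{j-1})+g_j-b\le\rho(D_j)+g_{j+1}-b$.
Applying the induction hypothesis to $D_{j-1}$ proves the claim.

\medskip\noindent\emph{The formula.}
Take $\varphi(x,y,o)$ from Lemma~\ref{lem:krentel}, written on atoms outside
$\At_N$.
Let $\alpha$ be the conjunction of $\varphi$ with a formula saying that
$D_n,\dots,D_0$ is a path for $x$.
The endpoint $D_0$ is represented by the atoms $\At_N$ themselves.
Fresh atoms represent $D_n,\dots,D_1$ and one input tuple for each $\Gamma_i$.
When $x_i=1$, the formula requires that $\Gamma_i$ accept its tuple and that each
entry lie in $I(D_i,D_{i-1})$;
the latter is checked with copies of the comparison circuit.
With fresh atoms for all gates, $\alpha$ is built in polynomial time.

Let $x^*$ be the least value of $x$ in a model of $\varphi$.
By (\ref{eq:room}), the claim applies with $j=n$ to a $\preceq$-least set.
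So $x^*$ has a path, and $\alpha$ is satisfiable.
Let $Z=\{M\cap\At_N\mid M\models\alpha\}$.
The formula $K_N$ makes all of $\At_N$ false and constrains no other atom, so
$\Dmin(K_N,\alpha)=\min_\subseteq Z$.
By monotonicity $s$ selects $\min_\preceq Z$.
Thus the models of $K_N\revise_s\alpha$ are the models of $\alpha$ whose endpoint
is $\preceq$-least in $Z$.

\medskip\noindent\emph{Only $x^*$ survives.}
Consider a model of $\alpha$ with $x\ne x^*$, and let $D_n,\dots,D_0$ be its path.
Let $i$ be the highest position at which $x$ and $x^*$ differ.
Then $x_i=1$ and $x_i^*=0$.
By (\ref{eq:sound}),
\[
\rho(D_i)+g_i<\rho(D_{i-1})\le\rho(D_0)\le2^N .
\]
Build a path for $x^*$ as follows.
Keep $D_n,\dots,D_i$, put $D^*_{i-1}=D_i$, and continue by the claim with
$j=i-1$.
The displayed inequality shows that the claim applies, and that the new endpoint
satisfies
\[
\rho(D_0^*)\le\rho(D_i)+g_i-b<\rho(D_0).
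\]
Since $D_0^*\in Z$, the set $D_0$ is not least in $Z$.

So $K_N\revise_s\alpha$ is satisfiable, and all its models satisfy $\varphi$ with
$x=x^*$.
By Lemma~\ref{lem:krentel}, it entails $o$ iff $T$ accepts $u$.
\end{proof}

A quite modest saving in width already gives full hardness.

\begin{theorem}
\label{thm:complete}
Let $s$ be rational and feasible, and suppose that
$w_s(N)\le2^{N-N^\varepsilon}$ for some $\varepsilon>0$ and all large $N$.
Then $\Inf_s$ is in $\DP/\poly$ and is $\DP$-hard under nonuniform reductions.
If $s$ is uniformly feasible, then $\Inf_s$ is in $\ZPPNP$ and is $\DP$-hard
under randomised reductions.
\end{theorem}

\begin{proof}
Let $T$ decide a language in $\DP$ with at most $n$ queries, where $n$ is
polynomial in $|u|$.
Choose a sufficiently large $N$, polynomial in $|u|$, with $N^\varepsilon\ge n+3$,
and apply Theorem~\ref{thm:tradeoff} with $k=|u|+1$.
In the uniform case this is a randomised reduction.
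In general, the comparison circuit and one successful outcome of the random
choices serve as advice for all inputs of length $|u|$.

For membership we use random improvement, with the hashing of \cite{VV86}.
Let the input have length $m$, and accept if $K$ or $\alpha$ is unsatisfiable.
Let $Z$ consist of the subsets of $\At_m$ in $\Diff(K,\alpha)$;
membership in $Z$ is an NP predicate.
Use the oracle to find some $D\in Z$, and let $S=\{E\in Z\mid E\prec D\}$.
While the oracle reports $S\ne\emptyset$, perform the following round.
For each $r=1,\dots,m+1$, draw a random affine map $\{0,1\}^m\to\{0,1\}^r$, and
use the oracle to find a zero of it in $S$, if there is one.
If any sets were found, replace $D$ by a $\preceq$-least one of them.

Consider the $r$ with $2|S|\le2^r<4|S|$.
By pairwise independence, each $E\in S$ is the only zero in $S$ with probability
at least $2^{-r}(1-|S|2^{-r})\ge1/(8|S|)$.
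Sort $S$ by $\preceq$, breaking ties arbitrarily.
With probability at least $1/16$ we find one of its first $\lceil|S|/2\rceil$
members, and then $|S|$ is at least halved.
So after an expected $O(m)$ rounds, $D$ is least in $Z$.
By (\ref{eq:min}), $K\revise_s\alpha\not\vdash\beta$ iff there are
$M,M'\subseteq\At_m$ with $M\models\alpha\wedge\neg\beta$, $M'\models K$ and
$M\sd M'\preceq D$.
This is one more query.

Given the comparison circuit, the algorithm never errs and takes expected
polynomial time.
In the uniform case this gives $\ZPPNP$.
In general, repeat it with a clock until the probability of obtaining no answer
is below $2^{-m}$.
Some random string then works for all inputs of length $m$, and it can be
supplied as advice along with the circuit.
\end{proof}

\paragraph{Tightness:}

Dalal's operator is rational and uniformly feasible, has width
$\binom{N}{\lfloor N/2\rfloor}$, and has its inference problem in $\TP$.
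So Theorem~\ref{thm:complete} needs some bound on the width, unless
$\DP\subseteq\TP/\poly$.
In fact Theorem~\ref{thm:tradeoff} is nearly exact over the whole range from
Dalal's operator to choice revision.

\begin{theorem}
\label{thm:tight}
Let $\ell(N)$ be computable in time polynomial in $N$, with $\ell(0)=0$ and
$\ell(N)-\ell(N-1)\in\{0,1\}$ for all $N\ge1$.
There is a rational, uniformly feasible $s$ with $w_s(N)\le2^{N-\ell(N)}$ such
that, for $K$ over $\At_N$ and arbitrary $\alpha,\beta$, inference can be decided
in polynomial time with $\ell(N)+\lceil\log_2N\rceil+2$ NP queries.
\end{theorem}

\begin{proof}
Give $p_i$ the weight $2^{\ell(i)}$, and let $s$ retain the lightest sets.
It is uniformly feasible, and it is rational by Theorem~\ref{thm:postulates}.
There are $\ell(N)$ atoms $p_i\in\At_N$ with $\ell(i)>\ell(i-1)$, and their
weights are distinct powers of two.
So a subset of $\At_N$ is determined by its weight together with its restriction
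to the other $N-\ell(N)$ atoms.
This bounds the width.

For satisfiable $K$ and $\alpha$, the least weight $t$ of a difference lies
between $0$ and $N2^{\ell(N)}$.
Binary search finds it with at most $\ell(N)+\lceil\log_2N\rceil+1$ queries.
A last query asks for $M\models\alpha\wedge\neg\beta$ and $M'\models K$ whose
difference has weight at most $t$, and we accept iff there are none.
This also gives the right answer when $K$ or $\alpha$ is unsatisfiable.
\end{proof}

Thus, at width at most $2^{N-\ell(N)}$, every rational feasible operator
simulates $\ell(N)-3$ queries, and some such operator needs only
$\ell(N)+\log_2N+O(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 3 and 4]
A choice function that satisfies either supplementary postulate is rational by
Theorem~\ref{thm:postulates}, and it has width $1$.
So Part~3 is a case of Theorem~\ref{thm:complete}.
Lexicographic choice is the function constructed in Theorem~\ref{thm:tight} for
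$\ell(N)=N$, which gives all of Part~4 except hardness.
For hardness, take $\varphi$ from Lemma~\ref{lem:krentel} with $x_i=p_i$.
The models of $K_n\revise_c\varphi$ are the models of $\varphi$ with least $x$,
so $K_n\revise_c\varphi\vdash o$ iff $T$ accepts $u$.
\end{proof}

\section{Conclusion}

We have shown that the cost of choice revision depends on the postulates asked
of it.
With the basic postulates alone, the best attainable complexity is $\TP$, given
advice or hypothesis (H).
With either supplementary postulate, every feasible choice function is $\DP$-hard
under nonuniform reductions, so in this sense the lexicographic method cannot be
improved on.
For rational feasible operators in general, retained extensions and oracle calls
can be exchanged at a rate of one call per halving, up to an additive logarithmic
term.
Under iteration, lexicographic choice stays in $\DP$ while skeptical revision
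becomes PSPACE-complete.

Three questions remain open.
We do not know whether the upper bound of Theorem~\ref{thm:main}.2 holds without
advice or hypothesis.
We do not know whether the reduction of Theorem~\ref{thm:tradeoff} can be made
deterministic.
And our argument does not exclude a rational choice function whose inference
problem is in $\TP/\poly$ but whose comparisons have no small circuits.

\end{document}
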